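\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\avg}[1]{\mathbb E_N\!\left[#1\right]}
\newcommand{\gn}[1]{\|#1\|_{\mathcal G}}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\begin{document}
\title{Almost Global Convergence to Regular Moment Formations by a Two-Mode Swarm Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper steers a swarm to prescribed spatial moments from almost every initial configuration. Chen and Garcia de Marina proved that a hierarchical feedback regulates the moments through any order $K$, in any dimension, when the swarm starts near a regular reference. We keep their regularity hypothesis and remove the requirement of starting nearby. Our controller switches once, from a capture mode to their hierarchy. Outside a set in which the hierarchy converges, the capture mode expands a finite volume on configuration space, so almost every trajectory enters that set. The controller is deterministic, uses no labels, and keeps the centroid and covariance decoupled from the shape. For references of bounded normalized size and fixed regularity margin, the final exponential rate and the bound on the measured moment orders do not depend on the number $N$ of agents. Above a threshold on $N$, moments through order $2K-2$ and $d+d^2$ further averages suffice in dimension $d$. For independent initial positions with bounded densities on a fixed bounded region, capture takes a time independent of $N$, except with probability exponentially small in $N$. A distributed version on a fixed connected undirected graph converges for almost every initialization of its position estimates in a prescribed box, provided that estimation and the relay of a one-bit flag are sufficiently fast. A planar example shows that, for $K\ge6$, almost global convergence is in general incompatible with preserving all the lower orders already achieved.
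\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, formation control, moment control, almost global convergence, density functions, distributed estimation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{short} list of spatial moments can describe the shape of a large swarm. The list does not grow with the number of agents, does not say which agent goes where, and can be estimated by averaging over a network. To use it as a formation variable, one needs a feedback that reaches the prescribed values from wherever the agents are deployed. For moments of arbitrary order, the available guarantees require the swarm to start close to the goal (Table~\ref{tab:comparison}).

\begin{table*}[t]
\caption{Convergence guarantees for moment-based swarm control}
\label{tab:comparison}
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}*{5}{>{\raggedright\arraybackslash}X}@{}}
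\toprule
Approach & Target & Initial configurations & Convergence & With distributed estimation\\
\midrule
Dispersion control \cite{dispersion} & Covariance spectrum & Almost all & Exponential & Fast estimation\\
Image moments \cite{liu} & Any order, full rank & Near the target & Asymptotic & Not analyzed\\
Mean-field feedback \cite{kalise} & Density of noisy agents & Near the target, large $N$ & To the sampling error, for exponentially long times & Bounded moment errors\\
Hierarchical control \cite{source} & Any order, regular & Near the target & Exponential & Local, fast estimation, distinct covariance eigenvalues\\
This paper & Any order, regular & Almost all & Exponential after capture, rate uniform in $N$ & Almost all position estimates in a box, fast estimation and flag\\
\bottomrule
\end{tabularx}
\end{table*}

The first two moments are well understood \cite{belta,yang}, and the dispersion controller of \cite{dispersion} converges almost globally. Liu et al.\ \cite{liu} descend a weighted error in higher-order image moments. They prove local stability at full-rank solutions and observe that undesired equilibria might be stable. Chen and Garcia de Marina \cite{source} project the gradient of each order so that it leaves the lower orders unchanged. They obtain local exponential convergence near a regular reference, both with exact moments \cite[Thm.~4]{source} and with fast distributed estimation \cite[Thm.~10]{source}, and they name larger regions of attraction as a next step. More recently, Kalise, Moschen, and Pavliotis \cite{kalise} stabilized noisy agents near a target density through finitely many generalized moments. Their constants are uniform in the swarm size, but the result is local and holds up to a sampling error.

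Three obstacles separate these results from a global one. First, the configurations with given lower moments can form a disconnected set, so a law that preserves those moments may be confined to a component containing no solution. Second, the regularity on which the projections rely can be lost during a long transient. Third, an estimator adds states that are initialized on a set of measure zero, about which an almost-everywhere statement in the enlarged state space says nothing.

We address these obstacles with a capture mode that expands volume and need not decrease any error. It hands over to the hierarchy of \cite{source}, in the tradition of uniting local and global controllers \cite{prieur}. For agents in $\R^d$ and moments through order $K\ge3$, we prove the following.
\begin{itemize}
\item The hierarchy converges on a region defined by a moment tolerance and a bounding box, neither of which depends on $N$ (Proposition~\ref{prop:basin}).
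\item For every reference that is regular in the sense of \cite[Thm.~4]{source}, the two-mode controller converges from almost every initial configuration (Theorem~\ref{thm:main}). Above a threshold $N_0$, the capture field uses moments through order $2K-2$, as does the joint controller of \cite{source}. Below it, the order is $\max\{2K-2,N-1\}$.
\item With sufficiently fast communication, a distributed version converges for almost all initial position estimates in a box (Theorem~\ref{thm:dist}). Repeated covariance eigenvalues are allowed, and the moment estimator starts from zero.
\item In the plane, for $K\ge6$, there are arbitrarily large swarms and regular references for which any almost globally convergent law must temporarily undo lower orders (Proposition~\ref{prop:trap}).
\end{itemize}
Here and below, independence of $N$ refers to fixed gains and to references with a common size bound and regularity margin.

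The use of volume expansion to prove almost global convergence is due to Rantzer \cite{rantzer}. Our capture field for large swarms belongs to the family of Stein variational particle flows \cite{svgd}, whose fixed points are related to moment matching in \cite{svgdmm}; kernels that invert the generator of the target appear in \cite{chewi}. Banerjee, Balasubramanian, and Ghosal \cite{bbg} found that the entropy production of a Stein flow splits into $N$ times a squared discrepancy and a bounded self-interaction term, and deduced time-averaged errors of order $N^{-1/2}$. Identity \eqref{eq:identity} below is a version of their splitting. We choose the fields so that the discrepancy is a polynomial moment error, and use it to obtain exact convergence of individual trajectories, also with an estimator in the loop.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:central} constructs the controller, Section~\ref{sec:dist} distributes it, Section~\ref{sec:example} gives the planar example, and Section~\ref{sec:conclusion} concludes.

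\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Notation}
A point of $\R^d$ is denoted by $\xi$, with coordinates $\xi_a$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a collection $x=(x_1,\ldots,x_N)$ of vectors, $\avg{x}\coloneqq N^{-1}\sum_ix_i$, $\|x\|_\infty\coloneqq\max_i\|x_i\|$, and $(\Pi x)_i\coloneqq x_i-\avg{x}$. For a symmetric tensor $D$ of order $m$, the vector $D(\xi^{\otimes(m-1)})$ is $m^{-1}\nabla\langle D,\xi^{\otimes m}\rangle$. The upper right derivative is $D^+$, and ``almost every'' refers to Lebesgue measure.

Let $\phi_R(\xi)\in\R^{n_R}$, with $n_R=\binom{d+R}{R}-1$, list the monomials of degrees $1$ through $R$ in order of increasing degree, and let $\theta_R(x)\coloneqq\avg{\phi_R(x)}$. We fix $K\ge3$ and omit the subscript when $R=2K-2$. Entries of these vectors carry superscripts, as in $\phi^j$.

\subsection{Graph theory and average tracking}\label{sec:graph}
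Let $\mathcal G$ be a fixed connected undirected graph with weights $a_{ij}$, Laplacian $L$, and algebraic connectivity $\lambda_2>0$. Moments are tracked by dynamic average consensus \cite{yang,kia}:
\begin{equation}\label{eq:estimator}
 y_i=\phi_R(x_i)-\eta_i,\qquad
 \varepsilon\dot\eta_i=\sum_ja_{ij}(y_i-y_j),
\end{equation}
with $\sum_i\eta_i(0)=0$. The errors $\tilde y_i\coloneqq y_i-\theta_R(x)$ have zero mean and satisfy
$\dot{\tilde y}=-L\tilde y/\varepsilon+\Pi[\frac{d}{dt}\phi_R(x_i)]_{i=1}^N$. Put
\begin{equation}\label{eq:tau}
 \tau\coloneqq\varepsilon(1+\log N)/\lambda_2 .
\end{equation}
Since $\ee^{-tL/\varepsilon}$ is symmetric and stochastic,
\begin{align*}
 \|\ee^{-tL/\varepsilon}\Pi g\|_\infty
 &\le\min\{2,\sqrt N\ee^{-\lambda_2t/\varepsilon}\}\|g\|_\infty\\
 &\le4\ee^{-t/\tau}\|g\|_\infty .
\end{align*}
The second step bounds the minimum by the geometric mean with weight $1/(1+\log N)$ on its second entry. On zero-mean collections, define the norm
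$\gn{z}\coloneqq\sup_{t\ge0}\ee^{t/\tau}\|\ee^{-tL/\varepsilon}z\|_\infty$.
Then $\|z\|_\infty\le\gn z$, $\gn{\Pi g}\le4\|g\|_\infty$, and $\gn{\ee^{-tL/\varepsilon}z}\le\ee^{-t/\tau}\gn z$. Hence every zero-mean solution of $\dot z=-Lz/\varepsilon+\Pi g$ obeys
\begin{equation}\label{eq:mix}
 D^+\gn z\le-\gn z/\tau+4\|g\|_\infty .
\end{equation}

\subsection{Whitened moments and the hierarchical field}\label{sec:hier}
A configuration $p$ has centroid $p_c\coloneqq\avg p$, central moments $M_m(p)\coloneqq\avg{(p-p_c)^{\otimes m}}$, and covariance $C\coloneqq M_2(p)$. When $C\succ0$, set
\begin{equation*}
 F\coloneqq C^{1/2},\qquad w_i\coloneqq F^{-1}(p_i-p_c).
\end{equation*}
Thus $w$ belongs to the set $\mathcal W$ of configurations with zero mean and identity covariance. This symmetric whitening needs no eigenvectors. It differs from the whitening in \cite{source} by an orthogonal matrix, under which the hierarchy is equivariant and regularity is invariant.

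The target consists of a matrix $F^*\succ0$ and a probability measure $\mu^*$ with zero mean and identity covariance. It prescribes $S_m^*\coloneqq\int\xi^{\otimes m}d\mu^*$ and $M_m^*\coloneqq(F^*)^{\otimes m}S_m^*$. We speak of an \emph{$N$-agent reference} when $\mu^*$ is the empirical measure of some $w^*\in\mathcal W$, which is the setting of \cite{source}. For large swarms, $\mu^*$ may also be the normalized target image itself.

We write the hierarchy of \cite{source} as a function of a point and a moment vector, and include orders one and two. A vector $y\in\R^{n_{2K-2}}$ defines a linear functional $\ell_y$ on the polynomials of degree at most $2K-2$ by $\ell_y(1)=1$ and $\ell_y(\phi)=y$. Let $q_r$ list the monomials of degree at most $r$, and let $G_r(y)\coloneqq\ell_y(q_rq_r^\top)$. Suppose $G_{K-2}(y)\succ0$. For a symmetric tensor $D$ of order $m\le K$, put $g_D(\xi)\coloneqq D(\xi^{\otimes(m-1)})$ and
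\begin{equation*}
 \mathcal A_m^yD\coloneqq g_D-\ell_y(g_Dq_{m-2}^\top)\,G_{m-2}(y)^{-1}q_{m-2},
\end{equation*}
where nothing is subtracted if $m=1$. This polynomial field is $\ell_y$-orthogonal to all polynomials of degree at most $m-2$. Define the self-adjoint operator $\mathcal H_m(y)$ by
$\langle D,\mathcal H_m(y)D\rangle=\ell_y(\|\mathcal A_m^yD\|^2)$, and the errors by $E_m(y)\coloneqq\ell_y(\xi^{\otimes m})-S_m^*$. For gains $k_1,\ldots,k_K>0$, the hierarchical field is
\begin{equation}\label{eq:h}
 h(\xi,y)\coloneqq-\sum_{m=1}^Kk_m\big(\mathcal A_m^yE_m(y)\big)(\xi).
\end{equation}

Let $E\coloneqq(E_1,\ldots,E_K)$. Along $\dot x_i=h(x_i,\theta(x))$,
\begin{equation*}
 \langle D,\dot E_m\rangle=-m\sum_{r=1}^Kk_r\,\ell_\theta\big(g_D^\top\mathcal A_r^\theta E_r\big),
\end{equation*}
where every integrand has degree at most $2K-2$. By orthogonality, the terms with $r>m$ vanish and the term with $r=m$ equals $-mk_m\langle D,\mathcal H_mE_m\rangle$. As in \cite[Thm.~2]{source}, we obtain
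\begin{equation}\label{eq:triangular}
 \dot E=\mathcal M(\theta)E,
\end{equation}
with $\mathcal M$ smooth and block lower triangular, and with diagonal blocks $-mk_m\mathcal H_m$. In particular, $\mathcal W=\{E_1=0,\,E_2=0\}$ is invariant, and on $\mathcal W$ the field \eqref{eq:h} is the hierarchy of \cite{source}.

\begin{assum}[Regular target]\label{ass:regular}
The measure $\mu^*$ is supported in $[-\Omega+1,\Omega-1]^d$. For some $\gamma>0$, its moment vector $\theta^*\coloneqq\int\phi\,d\mu^*$ satisfies
\begin{equation}\label{eq:regular}
 G_{K-2}(\theta^*)\succeq\gamma I,\qquad
 \mathcal H_m(\theta^*)\succeq\gamma I,\quad3\le m\le K.
\end{equation}
\end{assum}

An $N$-agent reference satisfies Assumption~\ref{ass:regular} for some $\Omega$ and $\gamma$ exactly when it satisfies the hypothesis of \cite[Thm.~4]{source}. The condition $G_{K-1}(\theta^*)\succ0$ is sufficient for \eqref{eq:regular}; cf.\ \cite[Prop.~3]{source}. Indeed, $\mathcal H_mD=0$ then makes $\mathcal A_mD$ vanish identically, and with it its leading part $g_D$. Every whitened density with compact support is therefore regular.

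Assumption~\ref{ass:regular} is in force throughout Sections~\ref{sec:central} and~\ref{sec:dist}. A constant is called \emph{uniform} if it depends only on $d,K,\Omega,\gamma$, and the gains. The letter $c$ denotes positive uniform constants that may change from line to line. We write $B_j\coloneqq[-\Omega-j,\Omega+j]^d$ and $B\coloneqq B_0$.

\subsection{Control objective}
\begin{prob}[Almost global moment formation]\label{prob}
For agents $\dot p_i=u_i$ and a regular target, design a deterministic feedback, identical for all agents, under which almost every trajectory converges to a configuration $p_\infty$ with
\begin{equation}\label{eq:goal}
 M_m(p_\infty)=M_m^*,\qquad2\le m\le K.
\end{equation}
The number of swarm averages that it uses must have a uniform bound.
\end{prob}

Condition \eqref{eq:goal} places $p_\infty$ in the moment-similarity class of \cite{source} and also fixes the orientation. Some exceptional set is unavoidable for a common smooth velocity field, because agents that start at the same point never separate.

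\section{Moment Control by Volume Expansion}\label{sec:central}
We first identify a region in which the hierarchy converges. We then construct a field that almost surely reaches this region, and finally realize both fields in physical coordinates.

\subsection{A region of attraction independent of the swarm size}
The next result covers exact and estimated moments together. It does not require individual agents to be near reference points.

\begin{prop}[Uniform region of attraction]\label{prop:basin}
There are uniform constants $\delta_1\in(0,1]$ and $\tau_1,\alpha,c>0$ with the following property. Let $\dot x_i=h(x_i,y_i)$, where either
\begin{itemize}
\item[(a)] $y_i=\theta(x)$, in which case we set $\gn{\tilde y}=0$; or
\item[(b)] $y_i$ is given by \eqref{eq:estimator} with $R=2K-2$ and $\tau\le\tau_1$.
\end{itemize}
Suppose that $x(0)\in B_1^N$ and
\begin{equation}\label{eq:basin}
 \|\theta(x(0))-\theta^*\|+\gn{\tilde y(0)}\le\delta_1 .
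\end{equation}
Then the solution exists for all $t\ge0$, $x(t)$ converges to some $x_\infty\in B_2^N$, and, with $E=E(\theta(x))$,
\begin{multline}\label{eq:decay}
 \|E(t)\|+\gn{\tilde y(t)}+\|x(t)-x_\infty\|_\infty\\
 \le c\,\ee^{-\alpha t}\big(\|E(0)\|+\gn{\tilde y(0)}\big).
\end{multline}
Moreover, \eqref{eq:regular} holds at $\theta(x_\infty)$ with $\gamma/2$ in place of $\gamma$.
\end{prop}
\begin{pf}
Since $\mathcal H_1(\theta^*)$ and $\mathcal H_2(\theta^*)$ are identities, $\mathcal M(\theta^*)$ is Hurwitz. Let $\mathsf P\succ0$ solve $\mathcal M(\theta^*)^\top\mathsf P+\mathsf P\mathcal M(\theta^*)=-I$, and write $|E|\coloneqq\langle E,\mathsf PE\rangle^{1/2}$. The vectors $\theta^*$ allowed by Assumption~\ref{ass:regular} form a compact set, on which $\mathsf P$ is continuous. Hence $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent, and there are uniform $r,\alpha>0$ such that the following hold for $\|y-\theta^*\|\le2r$:
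\begin{itemize}
\item \eqref{eq:regular} holds at $y$ with $\gamma/2$;
\item $\langle E,\mathsf P\mathcal M(y)E\rangle\le-2\alpha|E|^2$ for all $E$;
\item for $\xi\in B_2$, $h(\xi,y)$ is uniformly Lipschitz in $y$ and $\|h(\xi,y)\|\le c\|E(y)\|$.
\end{itemize}

Consider the solution while $x\in B_2^N$, $\|\theta(x)-\theta^*\|\le r$, and $\gn{\tilde y}\le r$. Replacing $\theta(x)$ by $y_i$ changes each velocity by at most $c\gn{\tilde y}$. Thus \eqref{eq:triangular} gives a uniform $c_1$ with
\begin{gather}
 D^+|E|\le-2\alpha|E|+c_1\gn{\tilde y},\nonumber\\
 \|\dot x\|_\infty+\max_i\big\|\tfrac{d}{dt}\phi(x_i)\big\|
 \le c_1\big(|E|+\gn{\tilde y}\big).\label{eq:speed}
\end{gather}
Put $\beta\coloneqq\alpha/(4c_1)$ and $W\coloneqq|E|+\beta\gn{\tilde y}$. In case (b), \eqref{eq:mix} yields
\begin{equation*}
 D^+W\le-\alpha|E|-(\beta/\tau-c_1-\alpha)\gn{\tilde y}\le-\alpha W
\end{equation*}
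for $\tau\le\tau_1\coloneqq\beta/(c_1+\alpha+\alpha\beta)$. In case (a), $D^+W\le-\alpha W$ is immediate.

By \eqref{eq:speed}, each $x_i$ and the vector $\theta(x)$ travel a distance of at most $cW(0)\le c\delta_1$. Also $\gn{\tilde y}\le W(0)/\beta$. For a small uniform $\delta_1\le\min\{1,r\}$, the solution therefore never reaches the boundary of the compact region considered, and it exists for all time. Integrating \eqref{eq:speed} over $[t,\infty)$ gives the limit and \eqref{eq:decay}.
\end{pf}

We now fix a tolerance $\delta$ and the \emph{capture set}
\begin{equation*}
 \mathcal C\coloneqq\{x\in B^N:\|\theta(x)-\theta^*\|\le2\delta\}.
\end{equation*}
The mean and covariance of $x\in\mathcal C$ are within $c\delta$ of $0$ and $I$. For small $\delta$, the whitening $w$ of $x$ therefore exists and satisfies
$\|w-x\|_\infty+\|\theta(w)-\theta^*\|\le c_2\delta$ with $c_2$ uniform. We choose such a uniform $\delta>0$ with
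\begin{equation}\label{eq:delta}
 \max\{7,c_2\}\,\delta\le\delta_1 .
\end{equation}
Then Proposition~\ref{prop:basin}(a) applies to the whitening of every $x\in\mathcal C$.

\subsection{Capture by volume expansion}
Let $\rho$ be a smooth positive probability density on $B$. Write $\rho_N(x)\coloneqq\prod_i\rho(x_i)$, and let $\mathbb P_\rho$ be the corresponding probability measure on $B^N$. For a vector field $X$ on $B^N$, set $\dv_\rho X\coloneqq\rho_N^{-1}\dv(\rho_NX)$.

\begin{defn}[Capture law]\label{def:capture}
A capture law of order $R\ge2K-2$ consists of such a density $\rho$ and a smooth map $f:B\times\R^{n_R}\to\R^d$ with two properties:
\begin{itemize}
\item[(i)] the $a$th component of $f(\xi,y)$ vanishes whenever $\xi_a=\pm\Omega$;
\item[(ii)] the field $X_i(x)\coloneqq f(x_i,\theta_R(x))$ satisfies $\dv_\rho X\ge N$ on $B^N\setminus\mathcal C$.
\end{itemize}
\end{defn}

The following is a finite-time form of the density criterion of \cite{rantzer}.

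\begin{lem}[Capture time]\label{lem:volume}
For a capture law, the flow of $\dot x=X(x)$ preserves $B^N$, and the first time $T$ at which $x(t)\in\mathcal C$ satisfies
\begin{equation*}
 \mathbb P_\rho\{x(0):T>t\}\le\ee^{-Nt},\qquad t\ge0.
\end{equation*}
In particular, $T<\infty$ for almost every $x(0)\in B^N$.
\end{lem}
\begin{pf}
By (i), $X$ is tangent to every face of the compact box $B^N$, so its flow $\Phi_t$ is complete and consists of diffeomorphisms of $B^N$. Let $U_t\coloneqq\{T>t\}$. Liouville's formula and (ii) give
\begin{align*}
 1\ge\mathbb P_\rho(\Phi_tU_t)
 &=\int_{U_t}\exp\Big(\int_0^t\dv_\rho X(\Phi_{t'}x)\,dt'\Big)d\mathbb P_\rho(x)\\
 &\ge\ee^{Nt}\,\mathbb P_\rho(U_t).
\end{align*}
The last assertion follows because $\rho_N>0$.
\end{pf}

\subsection{Construction of capture laws}
We need vector fields with prescribed divergence. On a box, a classical construction, cf.\ \cite{moser}, provides them by one-dimensional integration.

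\begin{lem}[Divergence equation]\label{lem:div}
Let $g$ be smooth on $[-\Omega,\Omega]^n$ with zero integral. There is a smooth field $\mathcal Ig$, linear in $g$, with $\dv\mathcal Ig=g$. Its $a$th component vanishes when the $a$th coordinate equals $\pm\Omega$ and is bounded by $4\Omega\max|g|$. If $g$ is a polynomial, so is $\mathcal Ig$.
\end{lem}
\begin{pf}
Let $g_a$ be the average of $g$ over its first $a-1$ coordinates, so that $g_1=g$ and $g_{n+1}=0$. Define $(\mathcal Ig)_a$ as the integral of $g_a-g_{a+1}$ in the $a$th coordinate, starting from $-\Omega$. The divergence telescopes to $g$. The integral vanishes at $+\Omega$ because $g_{a+1}$ is the average of $g_a$ in that coordinate. The remaining claims follow from the formula.
\end{pf}

\begin{prop}[Existence of capture laws]\label{prop:capture}
There is a uniform integer $N_0\ge d+2$ such that:
\begin{itemize}
\item[(i)] one pair $(\rho,f)$, with $f$ affine in $y$, is a capture law of order $2K-2$ for every $N\ge N_0$;
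\item[(ii)] for every $N$-agent reference with $N<N_0$, there is a capture law of order $\max\{2K-2,N-1\}$ with constant $\rho$ and polynomial $f$.
\end{itemize}
In both cases, $\rho$, $1/\rho$, $f$, and their derivatives through order two have uniform bounds for $\xi\in B$ and $y$ in any ball of uniform radius about the origin.
\end{prop}
\begin{pf}
(i) Fix a smooth probability density $\zeta$ supported in the unit ball. For $0<\sigma\le1$, put $\zeta_\sigma(\xi)\coloneqq\sigma^{-d}\zeta(\xi/\sigma)$ and
\begin{equation*}
 \rho\coloneqq(1-\sigma)\,\zeta_\sigma*\mu^*+\frac{\sigma}{(2\Omega)^d},\qquad
 \bar\theta\coloneqq\int_B\phi\rho\,d\xi .
\end{equation*}
The convolution is supported in $B$, where $\phi$ is bounded and Lipschitz. Hence $\|\bar\theta-\theta^*\|\le c\sigma$, and we fix a uniform $\sigma$ for which this is at most $\delta$. By Lemma~\ref{lem:div}, the fields $\psi^j\coloneqq\rho^{-1}\mathcal I[\rho(\phi^j-\bar\theta^j)]$ are tangent to the faces of $B$ and solve
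\begin{equation}\label{eq:stein}
 \rho^{-1}\dv(\rho\psi^j)=\phi^j-\bar\theta^j .
\end{equation}
Define
\begin{equation}\label{eq:f}
 f(\xi,y)\coloneqq\frac{2}{\delta^2}\sum_j(y^j-\bar\theta^j)\,\psi^j(\xi).
\end{equation}
The uniform bounds follow from these formulas.

In $X_i=f(x_i,\theta(x))$, the variable $x_i$ enters through both arguments. Differentiating the first produces \eqref{eq:stein}, and $\sum_i(\phi^j(x_i)-\bar\theta^j)=N(\theta^j(x)-\bar\theta^j)$. Differentiating the second produces $\nabla_{x_i}\theta^j=N^{-1}\nabla\phi^j(x_i)$. Therefore
\begin{equation}\label{eq:identity}
 \frac{\delta^2}{2}\dv_\rho X
 =N\|\theta(x)-\bar\theta\|^2+\sum_j\avg{(\nabla\phi^j)^\top\psi^j}.
\end{equation}
Let $\kappa$ be a uniform bound on $|\sum_j(\nabla\phi^j)^\top\psi^j|$ over $B$. Outside $\mathcal C$ we have $\|\theta(x)-\bar\theta\|\ge\delta$, so $\dv_\rho X\ge2N-2\kappa/\delta^2$. This proves (i) with
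\begin{equation*}
 N_0\coloneqq\max\{d+2,\lceil2\kappa/\delta^2\rceil\}.
\end{equation*}

(ii) Take $\rho$ constant. Let $\Gamma>2\delta$ be a uniform bound on $\|\theta(x)-\theta^*\|$ over $B^N$. For an integer $k$, put
\begin{equation*}
 g_0(x)\coloneqq\big(1-\|\theta(x)-\theta^*\|^2/\Gamma^2\big)^k,\qquad
 \bar g_0\coloneqq\int g_0\,d\mathbb P_\rho .
\end{equation*}
The set $\{x\in B^N:\|\theta(x)-\theta^*\|\le\delta\}$ contains a $\|\cdot\|_\infty$-ball of uniform radius about $w^*$. Because $N<N_0$, its probability has a uniform lower bound $v_0>0$. Thus $\bar g_0\ge v_0(1-\delta^2/\Gamma^2)^k$, whereas $g_0\le(1-4\delta^2/\Gamma^2)^k$ outside $\mathcal C$. For a large uniform $k$, the polynomial $g\coloneqq2N(1-g_0/\bar g_0)$ is therefore at least $N$ on $B^N\setminus\mathcal C$. It has zero integral and is invariant under permutations of the agents.

Apply Lemma~\ref{lem:div} in dimension $dN$ and average the resulting field over these permutations. We obtain an equivariant polynomial field $X$, tangent to all faces, with $\dv X=g$. The $a$th component of $X_1$ equals $\Omega^2-(x_1)_a^2$ times a polynomial that is symmetric in $x_2,\ldots,x_N$.

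We use the classical theorem that every real polynomial symmetric in $n$ vector variables is a polynomial in their power sums of total degree at most $n$ \cite{weyl,rydh}. Here $n=N-1$, and the power sums are the entries of $N\theta_{N-1}(x)-\phi_{N-1}(x_1)$. Substitution gives $X_1=f(x_1,\theta_R(x))$ with $R=\max\{2K-2,N-1\}$, where the $a$th component of the polynomial $f$ retains the factor $\Omega^2-\xi_a^2$. By equivariance, $X_i=f(x_i,\theta_R(x))$ for all $i$.

The degree and coefficients of $g$ are uniformly bounded. For each of the finitely many values of $N$, the passage from $g$ to $f$ can be made by a fixed linear map between finite-dimensional spaces. This gives the uniform bounds.
\end{pf}

The law \eqref{eq:f} dilutes the swarm where the moment errors indicate a surplus of agents. To see its form, take the constant density on $[-1,1]$. Then $\psi^j=(\xi^{j+1}-1)/(j+1)$ for odd $j$, and $\psi^j=(\xi^{j+1}-\xi)/(j+1)$ for even $j$. An excess in the mean moves all interior agents to the left, and an excess in the second moment moves them inward. No Gram matrix is inverted, so the field remains defined when the swarm is not regular.

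\subsection{Almost global convergence}
The physical input is
\begin{equation}\label{eq:u}
 u_i\coloneqq(F^*-F)w_i+Fv_i ,
\end{equation}
where the first term regulates the covariance and $v_i$ is the velocity of the whitened cloud. A common translation may be added if a centroid is prescribed.

The capture field changes the mean and covariance of the cloud on which it acts. We absorb these changes in a shared controller state, consisting of a vector $b$ and a symmetric matrix $A\succ0$. Take the capture law of Proposition~\ref{prop:capture} and set
\begin{equation*}
 x_i\coloneqq b+Aw_i,\quad f_i\coloneqq f(x_i,\theta_R(x)),\quad J\coloneqq\avg{fw^\top}.
\end{equation*}
In the \emph{capture mode},
\begin{equation}\label{eq:mode0}
\begin{gathered}
 \dot b=\avg f,\qquad\dot AA+A\dot A=JA+AJ^\top,\\
 v_i=A^{-1}(f_i-\dot b-\dot Aw_i).
\end{gathered}
\end{equation}
The equation for $\dot A$ has a unique solution, which is symmetric. Choose $s\in\{1,\frac12,\frac14,\ldots\}$ with $sp(0)\in B^N$, and initialize $b(0)=sp_c(0)$ and $A(0)=sF(0)$, so that $x(0)=sp(0)$. At the first time $T$ with $x(T)\in\mathcal C$, switch permanently to the \emph{hierarchical mode}
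\begin{equation}\label{eq:mode1}
 v_i=h(w_i,\theta(w)).
\end{equation}
The controller measures the moments through order $R$ and, during capture, the $d+d^2$ entries of $\avg f$ and $J$. Since $R\le\max\{2K-2,N_0\}$, their number has a uniform bound.

\begin{thm}[Almost global convergence]\label{thm:main}
Let $d\ge1$ and $K\ge3$, let the gains be positive, and let Assumption~\ref{ass:regular} hold. Suppose that the target is an $N$-agent reference or that $N\ge N_0$. There are uniform $c,\alpha>0$ such that, for almost every $p(0)\in(\R^d)^N$, the closed loop \eqref{eq:u}--\eqref{eq:mode1} has the following properties.
\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$, $T<\infty$, and no two agents coincide at any finite time. The centroid is constant, and $\dot F=F^*-F$ in both modes.
\item[(ii)] There is $w_\infty\in\mathcal W$ such that, for $t\ge T$,
\begin{equation*}
 \|E(\theta(w(t)))\|+\|w(t)-w_\infty\|_\infty\le c\,\ee^{-\alpha(t-T)}.
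\end{equation*}
Consequently, $p(t)$ converges exponentially to a configuration satisfying \eqref{eq:goal}.
\end{itemize}
Furthermore, if $s$ is fixed and the points $sp_i(0)$ are independent with densities on $B$ bounded by $M$, then
\begin{equation}\label{eq:tail}
 \Pr\{T>t\}\le\exp\big(-N[t-\log(cM)]\big).
\end{equation}
\end{thm}
\begin{pf}
We have $N\ge d+2$ in both cases. Indeed, a whitened reference needs $N\ge d+1$. If $N=d+1$, affine functions interpolate all data at its points, so $\mathcal H_3(\theta^*)=0$.

Because $s$ ranges over a countable set, it suffices to treat a fixed $s$ and almost every $x(0)=sp(0)\in B^N$. Let $x(t)$ solve $\dot x=X(x)$. By Lemma~\ref{lem:volume}, it enters $\mathcal C$ in finite time for almost every $x(0)$.

Next, almost every such trajectory has a nonsingular covariance at all times. A singular covariance means that one coordinate is the same affine function of the others at all agents. These configurations are covered by $d$ polynomial images of $\R^{d+N(d-1)}$. Flowing backward shows that the initial conditions that reach them lie in finitely many locally Lipschitz images of subsets of $\R^{1+d+N(d-1)}$. This is a null set, because $1+d+N(d-1)<dN$.

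For the remaining initial conditions, let $b(t)$ and $A(t)^2$ be the mean and covariance of $x(t)$, with $A\succ0$, and put $w_i=A^{-1}(x_i-b)$. Differentiation gives \eqref{eq:mode0} and $\dot w=v$ on $[0,T]$. By \eqref{eq:delta}, Proposition~\ref{prop:basin}(a) applies at $w(T)$. It continues $w$ as a solution of $\dot w_i=h(w_i,\theta(w))$, which stays in $\mathcal W$ by \eqref{eq:triangular} and satisfies the estimate in (ii).

Now put $F(t)\coloneqq F^*+\ee^{-t}(F(0)-F^*)\succ0$ and $p_i(t)\coloneqq p_c(0)+F(t)w_i(t)$. Since $w(t)\in\mathcal W$, this configuration has covariance $F^2$ and whitening $w$, and its velocity is \eqref{eq:u}. By uniqueness in each mode, it is the closed-loop solution. Moreover, $M_m(p)=F^{\otimes m}\avg{w^{\otimes m}}\to M_m^*$.

In each mode, all points $x_i$, respectively $w_i$, follow one time-dependent Lipschitz field. Points that are initially distinct therefore remain distinct, and so do their images under the invertible affine maps above.

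Finally, under the last hypothesis, the density of $x(0)$ is at most $(M/\min\rho)^N\rho_N$. Lemma~\ref{lem:volume} then gives \eqref{eq:tail}.
\end{pf}

\begin{rem}[Scope of the result]
The bound \eqref{eq:tail} does not come from a gain that grows with $N$, since $f$ is uniformly bounded. The physical speed during capture, however, involves $A^{-1}$, and we claim no uniform bound for it. The threshold $N_0$ can be large for poorly conditioned targets. Below it, the capture law uses moments of order at least $N-1$ and offers no compression of the configuration. Above it, the theorem implies that the target moments are realizable by $N$ equal weights, a fact of a classical type \cite{seymour}. Agents with private randomness could also reach $\mathcal C$ with high probability, for large $N$, by traveling to independent samples of $\rho$. The capture law needs neither random choices nor individual destinations.
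\end{rem}

\section{Distributed Moment Control}\label{sec:dist}

\subsection{Distributed control implementation}
Agents share a coordinate orientation, measure $p_i-p_j$ along the edges of $\mathcal G$, and start at a common time. Agent $i$ keeps a normalized position estimate $x_i$, with $x_i(0)\in B$, and runs \eqref{eq:estimator} from $\eta_i(0)=0$. Here $R$ is the order of the capture law in Proposition~\ref{prop:capture}. Let $y_i'$ denote the entries of $y_i$ of degree at most $2K-2$.

Agent $i$ raises a one-bit flag when $t\ge1$ and $\|y_i'-\theta^*\|\le3\delta$, or when the flag is relayed to it. A raised flag stays raised. Let $T$ be the time of the first flag, and assume that all flags are raised by time $T+\Delta$. The law is
\begin{equation}\label{eq:distlaw}
\begin{aligned}
 \dot x_i&=\begin{cases}f(x_i,y_i)&\text{before the flag of agent $i$},\\
 h(x_i,y_i')&\text{afterward},\end{cases}\\
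 u_i&=F^*\dot x_i-\frac1\varepsilon\sum_ja_{ij}\big[(p_i-p_j)-F^*(x_i-x_j)\big].
\end{aligned}
\end{equation}
The sum is a displacement feedback that moves the agents into agreement with their estimates, up to a common translation. Orders one and two are regulated by $h$, so no agent computes a whitening or a principal frame. A message holds $x_i$, $y_i$, and the flag. For $N\ge N_0$, this is $d$ scalars and one bit more than for the joint controller of \cite{source}.

\subsection{Almost global convergence of the coupled system}
The estimator contracts volume, so Lemma~\ref{lem:volume} cannot be applied to the full state. We show that the solutions with $\eta(0)=0$ form a graph over the $x$-variables, and we measure volume in those variables alone. The cone estimate used for this purpose is standard in geometric singular perturbation theory \cite{fenichel}; the norm of Section~\ref{sec:graph} makes it uniform in $N$.

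\begin{thm}[Distributed almost global convergence]\label{thm:dist}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let $\mathcal G$ be fixed, undirected, and connected. There are uniform $\tau_0,c,\alpha>0$ with the following property. Suppose that
\begin{equation}\label{eq:fast}
 \varepsilon\le\frac{\tau_0\lambda_2}{1+\log N},\qquad\Delta\le\tau_0 .
\end{equation}
Then the closed loop \eqref{eq:estimator}, \eqref{eq:distlaw} with $\eta(0)=0$ is defined for all $t\ge0$, for every $p(0)$ and every $x(0)\in B^N$, and
\begin{equation}\label{eq:disttail}
 \mathbb P_\rho\{x(0):T>t\}\le\ee^{-N(t/2-c)}.
\end{equation}
In particular, $T<\infty$ for almost every $x(0)\in B^N$. For each such $x(0)$ and every $p(0)$,
\begin{equation*}
 \|E(\theta(x(t)))\|\le c\,\ee^{-\alpha(t-T)},\qquad t\ge T,
\end{equation*}
and $p(t)$ converges exponentially to a configuration satisfying \eqref{eq:goal}.
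\end{thm}
\begin{pf}
Condition \eqref{eq:fast} gives $\tau\le\tau_0$. We decrease the uniform constant $\tau_0\le\tau_1$ finitely many times below. Write $\omega(t)\coloneqq\ee^{-t/\tau}+\tau$. Steps 1--3 concern the system in which all agents stay in the capture mode. It agrees with the closed loop up to time $T$, and it preserves $B^N$ by Definition~\ref{def:capture}(i).

\emph{Step 1: Estimation error.}
Since $\tilde y(0)=\Pi[\phi_R(x_i(0))]_i$, we have $\gn{\tilde y(0)}\le c_3$ with $c_3$ uniform. While $\gn{\tilde y}\le c_3+1$, all velocities $\dot x_i$ are uniformly bounded, and \eqref{eq:mix} gives
\begin{equation}\label{eq:ybound}
 \gn{\tilde y(t)}\le c_3\ee^{-t/\tau}+c\tau .
\end{equation}
For small $\tau_0$, the right side stays below $c_3+1$. The solution is therefore global and \eqref{eq:ybound} holds for all $t$. We may also assume that $\gn{\tilde y(t)}\le\delta$ for $t\ge1$.

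\emph{Step 2: Dependence on the initial condition.}
Take two solutions $(x,\tilde y)$ and $(x^\circ,\tilde y^\circ)$ with $x(0)\ne x^\circ(0)$, both started from $\eta=0$. Put $d_x\coloneqq\|x-x^\circ\|_\infty$ and $d_y\coloneqq\gn{\tilde y-\tilde y^\circ}$. The map $\theta_R$ is uniformly Lipschitz on $B^N$ for $\|\cdot\|_\infty$. The bounds on $f$ and \eqref{eq:mix} thus give
\begin{align*}
 \|\dot x-\dot x^\circ\|_\infty&\le c(d_x+d_y),\\
 D^+d_y&\le-d_y/\tau+c(d_x+d_y),
\end{align*}
and $d_y(0)\le c_4d_x(0)$ with $c_4$ uniform. While $d_x>0$, the ratio $\chi\coloneqq d_y/d_x$ satisfies
\begin{equation*}
 D^+\chi\le-\chi/\tau+c(1+\chi)^2 .
\end{equation*}
As in Step 1, for small $\tau_0$ the ratio never reaches $c_4+1$, and $\chi(t)\le c\,\omega(t)$. It follows that $d_x(t)\ge\ee^{-ct}d_x(0)$, so $d_x$ never vanishes.

Hence the smooth map $\Phi_t:x(0)\mapsto x(t)$ is injective. Let $Z\coloneqq\partial x(t)/\partial x(0)$ and $Y\coloneqq\partial\tilde y(t)/\partial x(0)$. Passing to the limit in difference quotients at interior points of $B^N$ shows that $Z$ is invertible and that
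\begin{equation}\label{eq:slope}
 \|YZ^{-1}z\|_\infty\le c\,\omega(t)\|z\|_\infty,\qquad z\in(\R^d)^N .
\end{equation}

\emph{Step 3: Volume expansion.}
Write $X_i(x,\tilde y)\coloneqq f(x_i,\theta_R(x)+\tilde y_i)$. Then $\dot Z=(\partial_xX+\partial_{\tilde y}X\,YZ^{-1})Z$, so
\begin{equation*}
 \frac{d}{dt}\log\big(\rho_N(x)\det Z\big)
 =\dv_\rho X(\cdot,\tilde y)+\tr\big(\partial_{\tilde y}X\,YZ^{-1}\big).
\end{equation*}
The first term on the right is the sum over $i$ of
\begin{equation*}
 \dv_\xi f+f^\top\nabla\log\rho+N^{-1}\tr\big(\partial_yf\,\partial_\xi\phi_R\big),
\end{equation*}
evaluated at $(x_i,\theta_R(x)+\tilde y_i)$. Each summand is uniformly bounded and uniformly Lipschitz in $\tilde y_i$. By \eqref{eq:ybound}, the sum differs from $\dv_\rho X(\cdot,0)$ by at most $cN\omega$. The second term is the trace of a $dN\times dN$ matrix whose spectral radius is at most $c\,\omega$, by \eqref{eq:slope}. Therefore
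\begin{equation}\label{eq:distvolume}
 \frac{d}{dt}\log\big(\rho_N(x)\det Z\big)\ge\dv_\rho X(\cdot,0)-cN\omega(t).
\end{equation}

Suppose $T>t\ge1$. On $[1,t]$ we have $\|y_i'-\theta^*\|>3\delta$ and $\|\tilde y_i\|\le\delta$, so $x\notin\mathcal C$ and $\dv_\rho X(\cdot,0)\ge N$. On $[0,1]$ this divergence is at least $-cN$. For small $\tau_0$, integrating \eqref{eq:distvolume} gives
\begin{equation*}
 \rho_N(x(t))\det Z(t)\ge\ee^{N(t/2-c)}\rho_N(x(0)).
\end{equation*}
Integrate over $\{x(0):T>t\}$. Since $\Phi_t$ maps $B^N$ injectively into itself, the integral of the left side is at most one. This proves \eqref{eq:disttail} for $t\ge1$. For $t<1$ it holds once $c\ge1/2$.

\emph{Step 4: The switch.}
If $T<\infty$, then at time $T$ we have $x\in B^N$, $\|\theta(x)-\theta^*\|\le4\delta$, and $\gn{\tilde y}\le\delta$. Agents without a flag remain in $B$. As long as
\begin{equation}\label{eq:handover}
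 x\in B_1^N,\quad\|\theta(x)-\theta^*\|\le5\delta,\quad\gn{\tilde y}\le2\delta,
\end{equation}
each $y_i'$ lies within $7\delta\le\delta_1$ of $\theta^*$. Every agent's field is then defined and uniformly bounded, whichever mode it uses. During $[T,T+\Delta]$, the points $x_i$ and the vector $\theta(x)$ thus move by at most $c\Delta$, and $\gn{\tilde y}\le\delta+c\tau$ by \eqref{eq:mix}. For small $\tau_0$, \eqref{eq:handover} persists until $T+\Delta$.

From then on, all agents use $h$, and the entries $y_i'$ obey \eqref{eq:estimator} with $R=2K-2$. By \eqref{eq:delta} and \eqref{eq:handover}, Proposition~\ref{prop:basin}(b) applies. It gives global existence, the stated decay of $E$, and exponential convergence of $x$ to a point $x_\infty$ with $E=0$.

\emph{Step 5: Physical positions.}
By \eqref{eq:distlaw}, the differences $z_i\coloneqq p_i-F^*x_i$ satisfy $\varepsilon\dot z=-Lz$ in both modes. They converge exponentially to a common vector $z_\infty$. Hence $p_i\to z_\infty+F^*x_{\infty,i}$ exponentially, and the limit satisfies \eqref{eq:goal}.
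\end{pf}

\begin{rem}[Initialization from relative positions]
The exceptional set in Theorem~\ref{thm:dist} concerns the estimates $x(0)$. They can be obtained from measurements as follows. Running the centered-position estimator of \cite{source} at rest, from zero, produces $\hat z=(I-\ee^{-t_0L})p(0)$ for some $t_0>0$. Set $x_i(0)=b_0+s\hat z_i$, with a common offset $b_0$ and a fixed $s>0$. The map $(b_0,p(0))\mapsto x(0)$ is linear and onto. Convergence therefore holds for almost every pair $(b_0,p(0))$ with $x(0)\in B^N$. The decoupling and collision statements of Theorem~\ref{thm:main}(i) are not claimed for the distributed law.
\end{rem}

\section{A Planar Example}\label{sec:example}
The capture mode of Theorem~\ref{thm:main} leaves orders one and two undisturbed, but not the others. The following example shows that preserving all lower orders is in general impossible, however many agents are available.

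\begin{prop}[Lower orders must sometimes be undone]\label{prop:trap}
Let $d=2$ and $K\ge6$. There are $\Omega$ and $\gamma$ such that, for every sufficiently large $N$ divisible by six, some $N$-agent reference satisfies Assumption~\ref{ass:regular} and admits $\bar w\in\mathcal W$, a neighborhood $U\subset\mathcal W$ of $\bar w$, and $\beta_N>0$ with these properties:
\begin{itemize}
\item[(i)] at $\bar w$, the agents are distinct, $G_{K-1}\succ0$, and $E_3,E_4,E_5$ vanish;
\item[(ii)] every continuous path in $\mathcal W$ that starts in $U$, and whose moments through order six approach those of the reference up to an orthogonal transformation, contains a point with
$\|E_3\|+\|E_4\|+\|E_5\|\ge\beta_N$.
\end{itemize}
\end{prop}
\begin{pf}
\emph{A quintic with six minima.}
In polar coordinates $(r,\varphi)$, consider the polynomial of degree five
\begin{equation*}
 P\coloneqq35r^4-720r^2+(40-4r^2)r^3\cos3\varphi .
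\end{equation*}
Along the first axis its derivative is $-20\xi_1(\xi_1+3)(\xi_1-4)(\xi_1-6)$, and its second derivative equals $1120$ at $\xi_1=4$ and $3780$ at $\xi_1=-3$. At both points, $\partial_\varphi^2P=-9(40-4r^2)r^3\cos3\varphi$ is positive, while $\partial_\varphi P$ and the mixed derivative vanish by reflection symmetry. These two points and their rotations by $\pm2\pi/3$ are thus six strict local minima of $P$.

No nonzero polynomial of degree at most two vanishes at all six. To see this, put $z=\xi_1+\mathrm i\xi_2$. The complex space of such polynomials is invariant under rotation by $2\pi/3$, so it is spanned by eigenvectors of that rotation. Each eigenvector lies in the span of $\{1,z\bar z\}$, $\{z,\bar z^2\}$, or $\{\bar z,z^2\}$. In each case, vanishing at $z=4$ and $z=-3$ forces both coefficients to be zero.

Rescale the plane by $2/5$, and $P$ with it. The equal-weight measure $\nu$ on the six minima then has zero mean and identity covariance.

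\emph{Densities with the same lower moments.}
Let $\mathcal K$ be the convex set of moment vectors, through order five, of compactly supported probability densities. We claim that the vector of $\nu$ is interior to $\mathcal K$. Otherwise, separation gives a nonconstant polynomial $g$ of degree at most five with $\int g\,d\nu=0$ and with nonnegative integral against all these densities. Then $g\ge0$ on $\R^2$, so $\deg g\le4$. By Hilbert's theorem \cite{hilbert}, every nonnegative polynomial of degree at most four in two variables is a sum of squares of polynomials of degree at most two. These polynomials vanish at the six points, so $g=0$, a contradiction.

Consequently, the mixtures of finitely many fixed densities realize a neighborhood $\mathcal V$ of that moment vector. The mixtures with zero mean and identity covariance form a compact family with $G_{K-1}\succ0$, so they satisfy Assumption~\ref{ass:regular} with common constants. Polynomials of degree at most three form a space of dimension ten, so some nonzero one, $P_3$, vanishes at the six points. By compactness, there is $c_0>0$ such that $\int(P_3\circ Q)^2d\mu\ge c_0$ for all these mixtures $\mu$ and all orthogonal $Q$.

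\emph{The trapped set.}
Let $w^0\in\mathcal W$ place $N/6$ agents at each minimum. It is a strict local minimum of $V(w)\coloneqq\avg{P(w)}$. Choose $r_0,\beta>0$ such that $\avg{P_3(w)^2}\le c_0/2$ on
\begin{equation*}
 U\coloneqq\{w\in\mathcal W:\|w-w^0\|_\infty<r_0\},
\end{equation*}
and $V(w)\ge V(w^0)+2\beta$ whenever $\|w-w^0\|_\infty=r_0$.

For $N\ge\binom{K+1}{2}$, configurations with distinct agents and $G_{K-1}\succ0$ are dense, and whitening preserves both properties. We can therefore choose such a $\bar w\in U$ with $V(\bar w)<V(w^0)+\beta$ and $\theta_5(\bar w)\in\mathcal V$. Take a mixture with the same moments as $\bar w$ through order five. For large $N$, Theorem~\ref{thm:main} applied to this mixture produces a configuration $w_\infty$ that matches it through order $K$. By Proposition~\ref{prop:basin}, $w_\infty$ satisfies Assumption~\ref{ass:regular} with constants independent of $N$. We take $w_\infty$ as the reference, and (i) follows.

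Since $\deg P_3^2\le6$, a path as in (ii) must leave $U$. At its first exit, $V(w)-V(\bar w)\ge\beta$. Because $\deg P=5$ and $\bar w$ has the reference moments through order five, $V(w)-V(\bar w)$ is a fixed linear function of $(E_3,E_4,E_5)$ on $\mathcal W$. This proves (ii).
\end{pf}

Started at the regular configuration $\bar w$, the hierarchy keeps $E_3$, $E_4$, and $E_5$ at zero for as long as it is defined. It therefore fails to reach the target for all gains and activation schedules. More generally, a law that converges from almost every point of $U$ has trajectories along which arbitrarily small errors of orders three to five grow to $\beta_N$.

\section{Conclusion}\label{sec:conclusion}
Regularity of the reference, previously known to give local convergence, suffices for convergence from almost every initial configuration once a capture mode precedes the hierarchy. For large swarms, the capture field is affine in the moments through order $2K-2$. Its capture-time bound and the final convergence rate do not deteriorate as agents are added, as long as the size and regularity margin of the target stay fixed. With fast estimation and a promptly relayed flag, the distributed version converges for almost every initialization of the position estimates in the box. The planar example shows that exact preservation of all lower orders cannot in general be retained far from the target.

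The results are theoretical, and the constants have not been optimized or evaluated numerically. It remains open whether moments through order $2K-2$ suffice for every swarm size, and whether the two modes can be merged into one smooth feedback with the same guarantees.

\end{document}
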